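# On the spectrum of the estimated cumulants matrices of a high-dimensional noisy convolutive mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the usual estimate, from $N$ samples, of the cumulants matrix of any fixed order $2p\ge4$ of the vector formed by $L$ consecutive outputs of $M$ sensors. With $d=ML$, the observation is a moving average of order $O(d)$ of independent circular sources and noises with bounded moments, and its spectral density is bounded above and below. When $d^p/N$ stays bounded, we prove that the estimate is consistent in spectral norm if and only if $d^p/N\to0$. We then take $N$ proportional to $d^p$, and assume that the observation is temporally uncorrelated or has memory $o(L)$. For the whitened estimate, we obtain a translated Marchenko-Pastur law, a deterministic equivalent of the resolvent, and the asymptotic location of both extreme eigenvalues. At order four, this gives the exact sample size at which the sources produce an outlier. No relation between $M$ and $L$ is required. In particular, the results hold for a single time series, whose second-order statistics do not follow the Marchenko-Pastur law.

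**Keywords:** Higher-order cumulants matrices, large random matrices, convolutive mixtures, extreme eigenvalues, barrier method.

## 1 Introduction

Cumulants of order at least four are insensitive to Gaussian noise, whatever its correlations. Many blind identification methods, such as ICAR [2], therefore start from the eigendecomposition of an estimated cumulants matrix. When the propagation involves delays, consecutive snapshots are stacked first. The resulting matrix is very large, and one needs to know what its spectrum retains about the sources.

Gouédard and Loubaton [13] began this study at order four, for white Gaussian noise without sources or stacking. They obtained consistency when $M^2\log N/N\to0$ and a translated Marchenko-Pastur (MP) law when $N$ is proportional to $M^2$, and announced the convergence of the extreme eigenvalues. They made a conjecture about higher orders, and proposed the eigenvalues and eigenvectors in the presence of sources as the next problem. We address these questions at every even order, for convolutive mixtures in noise correlated in space and time.

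For independent snapshots, several tools are available. The MP law for tensor powers is known [9, 11, 26], and [3] treats the largest eigenvalue for random product states. Covariance bounds without logarithms appear in [1, 21, 23], and sharp edges in [10]. The anisotropic laws of [12, 18] require independent columns and a concentration of quadratic forms that Gaussian tensor powers do not satisfy. The works [4, 22] concern independent component analysis and cumulant tensors, also for independent samples.

Stacking changes the problem, because successive vectors share almost all their entries. At order two, Loubaton [16] located the spectrum of Gaussian block-Hankel matrices when $M$ grows fast enough, while scalar Hankel matrices lead to a limit different from the MP law [8]. We find that, from order four on, the MP law and its edges hold even for $M=1$. In that case, a matrix with about $N^2$ entries is built from about $N$ random numbers.

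Our main tool, Proposition 1, is a sharp two-sided bound for sums of independent positive matrices. It builds on the barrier method [7, 10, 21], and its form recalls Lehner's formula [15]. The added ingredients are a cap on the resolvent, whose cost is controlled in operator norm, and the use of samples not yet inserted as test vectors. Concentration is then needed for only one deterministic quadratic form. For complex spectral parameters, we insert the samples along a characteristic, an idea that goes back to [19] (see also [18]).

Section 2 gives the model. Section 3 establishes the consistency criterion and the tools. Section 4 treats the regime where $N$ is proportional to $d^p$.

**General notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. Inequalities between Hermitian matrices are in the semidefinite order. Dimensions and matrices depend on $N$. The positive constants $C,\gamma$ do not, and may change from line to line.

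An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. For a random $X$, $X=o(1)$ means that $\|X\|\le\epsilon$ w.o.p. for each $\epsilon>0$. This implies almost sure convergence. We write $X\prec a$ if $(\mathbb E|X|^k)^{1/k}\le C_{k,\epsilon}N^\epsilon a$ for all $k,\epsilon$. For the variables used below, whose moments are polynomially bounded, this is equivalent to $|X|\le N^\epsilon a$ w.o.p. for each $\epsilon$. Estimates are uniform in the indices and deterministic test matrices involved.

## 2 Presentation of the problem.

Fix $p\ge2$. The observation is

$$x_t=\sum_{u=0}^Q H_u\xi_{t-u}\in\mathbb C^M,\qquad \xi_t\in\mathbb C^{M'},\quad M'\le N.$$

The Gaussian coordinates of $\xi_t$ generate the noise, and the others are the sources. Put $\tilde y_n=(x_n^T,\dots,x_{n+L-1}^T)^T$, $d=ML$ and $m=L+Q$. We always assume (A1) and (A2). Assumption (A3) is needed for Theorem 2 only.

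- **(A1)** All scalar entries of $(\xi_t)$ are independent, with laws not depending on $t$. They have unit variance, their moments of each order are uniformly bounded, and $\mathbb E\,\xi^a\bar\xi^b=0$ whenever $a\ne b$ and $a,b\le p$.
- **(A2)** $Q=O(d)$, and the spectral density $S(\omega)=H(\omega)H(\omega)^*$ satisfies $s_0I\le S(\omega)\le I$ for a constant $s_0\in(0,1)$.
- **(A3)** Either $(x_t)$ is temporally uncorrelated, or $Q/L\to0$.

The first case of (A3) includes instantaneous mixtures in temporally white noise, and paraunitary convolutive mixtures.

For a sample $(v_n)_{n\le N}$, the estimated cumulants matrix of order $2p$ has, in position $(i_1,\dots,i_p;j_1,\dots,j_p)$, the entry

$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\Big(\frac1N\sum_{n=1}^N\prod_{k\in b}v_{i_k,n}\prod_{k'\in b}\bar v_{j_k,n}\Big).\tag{1}$$

Here $\pi$ ranges over the partitions of $\{1,\dots,p,1',\dots,p'\}$ whose blocks contain equally many primed and unprimed elements. For $p=2$, this is the estimator of [13]. We regard it as an operator on the space $\mathcal S$ of symmetric tensors, of dimension $D=\binom{d+p-1}{p}$, since it vanishes on $\mathcal S^\perp$.

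Let $R$ and $\hat R$ be the true and empirical covariance matrices of $\tilde y_n$. We denote by $\hat C_N$ the matrix (1) for $v_n=\hat R^{-1/2}\tilde y_n$, and by $C_N$ the true cumulants matrix of $y_n=R^{-1/2}\tilde y_n$.

Write $y_n=T_n\xi$, where $\xi=(\xi_\alpha)$ collects all scalar innovations, so that $T_nT_n^*=I_d$. Times at distance at least $m$ involve disjoint innovations. We cut the time axis into intervals of length $m$, called *cells*. Put $R_\tau=T_{n+\tau}T_n^*$. The spectral density of $(y_n)$ has trace at most $d/s_0$, hence

$$\big\|[\operatorname{tr}T_n^*T_{n'}]_{n,n'}\big\|\le Cd,\qquad\sum_{n}|\operatorname{tr}F^*T_n|^2\le Cd\,\|F\|_F^2\quad\text{for all }F.\tag{2}$$

For a set $J$ of times, define

$$Z_J=(p!\,N)^{-1/2}\,[\,y_n^{\otimes p}\,]_{n\in J},\qquad Z=Z_{\{1,\dots,N\}}.$$

On $\mathcal S$, put

$$\Gamma=\mathbb E\,ZZ^*=I+\Delta,\qquad\Theta=C_N/p!,\qquad W=\Theta+ZZ^*-\Gamma .$$

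Let $a_\alpha$ be the columns of $T_1$, and let $V=\big(\sum_\alpha(a_\alpha\otimes a_\alpha)e_\alpha^*\big)\otimes I_d^{\otimes(p-2)}$. Then $\|V\|\le1$ and $\|V\|_F^2\le d^{p-1}$. The true cumulants matrix of order $2j\le 2p$ is $\sum_\alpha\kappa_{j,\alpha}(a_\alpha a_\alpha^*)^{\otimes j}$, with bounded $\kappa_{j,\alpha}$. In the moment-cumulant formula for $\Gamma$, the pairings contribute $I$, and every other term contains a cumulant with $j\ge2$. Therefore

$$\Theta\text{ and }\Delta\text{ are compressions to }\mathcal S\text{ of matrices }V\Xi V^*\text{ with }\|\Xi\|\le C.\tag{3}$$

## 3 Conditions under which $\|\hat C_N-C_N\|\to0$.

**Theorem 1.** *Assume (A1), (A2) and $d^p=O(N)$. Then $\|\hat C_N-C_N\|\to0$ almost surely if and only if $d^p/N\to0$. The same criterion holds for the estimate computed without whitening.*

We first recall two consequences of known inequalities. All matrix sizes and numbers of summands below are bounded by a power of $N$.

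**Lemma 1.** *Let $(Y_t)$ be an adapted sequence of positive semidefinite matrices with $\|Y_t\|\prec a$ and $\|\sum_t\mathbb E_{t-1}Y_t\|\prec b$, where $a,b\ge N^{-C}$ are deterministic. Then $\|\sum_t(Y_t-\mathbb E_{t-1}Y_t)\|\prec a+\sqrt{ab}$.*

*Proof.* Consider an $n\times n$ Hermitian martingale with increments of norm at most $r$. By [24], the probability that its norm exceeds $x$ while its predictable variation has norm at most $v$ is at most $2n\exp(-x^2/(2v+2rx/3))$. Apply this after replacing $Y_t$ by $Y_t1_{\|Y_t\|\le N^\epsilon a}$, with $r=N^\epsilon a$ and $v=N^{2\epsilon}ab$. The truncation errors are smaller than any power of $N$ in every $L^k$. ∎

Consider next a random matrix $F=\sum_{\boldsymbol\alpha,\boldsymbol\beta}F_{\boldsymbol\alpha\boldsymbol\beta}\prod_i\bar\xi_{\alpha_i}\prod_j\xi_{\beta_j}$, where the tuples $\boldsymbol\alpha,\boldsymbol\beta$ have fixed lengths at most $p$. A *flattening* of $F$ is a deterministic matrix obtained from its coefficients as follows. Partition the positions of $(\boldsymbol\alpha,\boldsymbol\beta)$ into groups, each carrying one common index. The index of each group is appended to the row index, or appended to the column index, or summed against weights of modulus at most one. A summed group must contain equally many $\alpha$- and $\beta$-positions, and not all groups may be summed.

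**Lemma 2.** *If all flattenings have norm at most $a$, then $\|F-\mathbb EF\|\prec a$.*

*Proof.* This is the iterated Khintchine argument of [6, 14]. Sort the monomials by their pattern of equal indices. For a pattern with $k$ groups, a monomial is a product of $k$ functions of distinct innovations. Split each factor into its mean and its centred part. By (A1), only balanced groups have a nonzero mean. The terms consisting only of means add up to $\mathbb EF$.

For the other terms, colour the innovations independently and uniformly with $k$ colours. The indicator that the $k$ indices are distinct equals $k^k$ times the probability that the $i$-th index has colour $i$ for each $i$. Given the colours, different groups use independent variables, and the means provide the summed groups, up to constants.

For a Schatten norm of order $r\ge2$, the noncommutative Khintchine inequality [17] bounds the $L^r$ norm of a Rademacher sum $\sum_\alpha\varepsilon_\alpha A_\alpha$ by $C_r$ times the larger Schatten norm of the block row and the block column formed by the $A_\alpha$. Symmetrize and apply it to each centred group in turn. This produces the flattenings. The maxima of the scalar variables, and the passage to spectral norms, cost $C_rN^{C/r}$. Since $r$ is arbitrary, the lemma follows. ∎

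We now estimate groups of columns of $Z$.

**Lemma 3.** *Assume $d^p=O(N)$. Let $J,J'$ have at most $\ell\le N$ elements, and put $\delta^2=(d^{p-1}+\ell)/N$. Let $F$ and $A$ be deterministic.*

*(a) We have $\|FZ_J\|\prec\delta\|F\|+\|\Phi\|^{1/2}$, where $\Phi=N^{-1}[\operatorname{tr}FR_{n'-n}^{\otimes p}F^*]_{n,n'\in J}$. In particular, $\|Z_J\|^2\prec(d^p+\ell)/N$, and $\|v^*Z_J\|\prec\delta$ for a deterministic unit vector $v$. This also holds with $p$ replaced by any $j\in\{1,\dots,p\}$.*

*(b) If $J$ and $J'$ are at distance at least $m$, then $\|Z_J^*AZ_{J'}\|\prec\delta\|A\|$.*

*(c) Suppose $d\ge N^\gamma$ and $\ell\le N^{1-\gamma}$, and put $c_N=d^p/(p!N)$. Then $\|Z_J\|^2\le Cc_N+o(1)$, and each column has squared norm $c_N+o(1)$. Under (A3), $Z_J^*Z_J=c_NI+o(1)$.*

*Proof.* Let $\nu_a$ be the norm of the coefficient array of $Z_J$ when $a$ innovation positions are appended to the column index $n$ and the others to the row index. Its Gram matrix is

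$$(p!N)^{-1}\big[(T_n^*T_{n'})^{\otimes a}(\operatorname{tr}T_n^*T_{n'})^{p-a}\big]_{n,n'\in J}.$$

For $a<p$, the bracket is the Schur product of the matrix in (2) with a positive block matrix whose diagonal blocks have norm at most $d^{p-a-1}$. Thus $\nu_a^2\le Cd^{p-a}/N$. Moreover $\nu_p^2\le\ell/N$, since $T_nT_n^*=I$. Hence $\nu_0\le C$, and $\nu_a\le C\delta$ for $a\ge1$.

(a) There is no summed group, and forcing indices on the same side to coincide selects a submatrix. The flattenings are thus bounded by $\nu_a\|F\|$ for $a\ge1$, and by $\|\Phi\|^{1/2}$ for $a=0$. For $F=v^*$, use $\operatorname{tr}\Phi\le\ell/N$.

(b) Take a flattening of $Z_J^*AZ_{J'}$, for the moment with arbitrary $J,J'$. Let $a$ be the number of $\alpha$-positions in row groups, and $b$ the number of $\beta$-positions in column groups. Test it against unit vectors $u,u'$, and write the result as a sum of terms $\langle f,Af'\rangle$. Put inside $f$ the sums over $n$ and over the row groups with no $\beta$-position. Put inside $f'$ the sums over $n'$ and over the column groups with no $\alpha$-position. Cauchy-Schwarz over the remaining indices gives the bound $\nu_a\nu_b\|A\|$. This is at most $C\delta\|A\|$ unless $a=b=0$.

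If $a=b=0$ and no group is summed, then $u$ is indexed by $(n,\boldsymbol\beta)$ and $u'$ by $(n',\boldsymbol\alpha)$. The form is then bounded by

$$N^{-1}\|A\|\sum_{n,n'}\|u_{n,\cdot}\|\,\|u'_{n',\cdot}\|\le\|A\|\,\ell/N .$$

When $J$ and $J'$ involve disjoint innovations, summed groups contribute zero and the mean vanishes. Lemma 2 gives (b).

(c) First let $J$ consist of two adjacent cells, and put $\Omega=[y_n^*y_{n'}/d]_{n,n'\in J}$. The bounds just obtained apply to $\Omega\circ\Omega$, with $p=2$, $A=I$, $\ell=2m$ and $d^2$ in place of $N$. They give $O(d^{-1/2})$.

The only remaining flattenings have $a=b=0$ and one summed pair. Put $K=T_n^*T_{n'}$. Up to transposition, their $(n,n')$ block is $d^{-2}KEK$ or $d^{-2}\operatorname{tr}(EK)K$, with $E$ a diagonal contraction. These blocks vanish for $|n-n'|\ge m$. By (2), the sums of their norms along rows and columns are at most $C(m+d\sqrt m)/d^2$. Hence $\|\Omega\circ\Omega-\mathbb E\,\Omega\circ\Omega\|\prec d^{-1/2}$.

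With $\tau=n'-n$, the mean is given by

$$d^2\,\mathbb E\,\Omega_{nn'}^2=(\operatorname{tr}R_\tau)^2+\operatorname{tr}R_\tau^2+\sum_\alpha\kappa_{2,\alpha}K_{\alpha\alpha}^2 .\tag{4}$$

For fixed $\alpha$ and varying $n'$, the nonzero vectors $T_{n'}e_\alpha$ are different columns of $T_1$. Thus $\sum_{n'}|K_{\alpha\alpha}|^2\le\|T_ne_\alpha\|^2$, and the last term of (4) has absolute row sums $O(d)$. The first two terms have absolute row sums $O(d^2)$, by (2) and $m=O(d)$. Therefore $\|\Omega\circ\Omega\|\le C$ w.o.p., and $\Omega_{nn}=1+o(1)$.

Now assume (A3). On $\ell^2(\mathbb Z;\mathbb C^M)$, let $\mathcal R$ be the covariance operator of $(x_t)$, $\mathcal U$ the shift, and $\mathcal E$ the embedding of the window $\mathbb C^d$. The matrix $R_\tau$ is similar to

$$R^{-1}\mathcal E^*\mathcal R\,\mathcal U^\tau\mathcal E=\mathcal E^*\mathcal U^\tau\mathcal E+\mathcal F\mathcal U^\tau\mathcal E,\qquad\mathcal F=R^{-1}\mathcal E^*\mathcal R(I-\mathcal E\mathcal E^*).$$

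The operator $\mathcal F$ is bounded, has rank at most $2QM$, and vanishes in the uncorrelated case. So $\|\mathcal F\|_F^2=o(d)$. For $\tau\ne0$, the matrix $\mathcal E^*\mathcal U^\tau\mathcal E$ is nilpotent, which gives $\operatorname{tr}R_\tau^2=o(d)$ uniformly. Also, $\operatorname{tr}R_\tau$ is then a sum of $d$ entries of $\mathcal F$, and different $\tau$ use different entries. Hence $\sum_{\tau\ne0}|\operatorname{tr}R_\tau|^2\le d\|\mathcal F\|_F^2=o(d^2)$. By (4), $\Omega\circ\Omega=I+o(1)$.

We have $Z_J^*Z_J=c_N\Omega^{\circ p}$, and Schur multiplication by the positive matrix $\Omega^{\circ(p-2)}$ has norm $\max_n\Omega_{nn}^{p-2}$. This proves (c) for two adjacent cells.

For general $J$, it controls the part of $Z_J^*Z_J$ that is block tridiagonal with respect to the cells. For the other part, select each cell of $\mathbb Z$ independently with probability $1/2$. Let $J_2$ be the times of $J$ in selected cells, and $J_1$ those in cells that are neither selected nor adjacent to a selected cell. The other part equals $16$ times the average of $Z_{J_1}^*Z_{J_2}$, padded with zeros. By (b), its norm is $\prec\delta$. ∎

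The next result removes all logarithmic losses and has sharp constants. It does not depend on our model.

**Proposition 1.** *Let $X_1,\dots,X_B$ be independent random matrices with the same number of rows, with $B\ge N^\gamma$, and put $\Gamma_t=\mathbb EX_tX_t^*$. Assume that $\|X_t\|\prec1$, $\|\Gamma_t\|\le C/B$, and*

$$\|X_b^*AX_t\|\prec N^{-\gamma}\|A\|\qquad(b\ne t,\ A\text{ deterministic}).\tag{5}$$

*Let $G_0$ be deterministic and positive definite, with $\|G_0\|\le C$. Suppose that $\max_t\|X_t^*G_0X_t\|\le q+o(1)$ for a constant $q\ge0$. Then*

$$-G_0^{-1}+\frac1{1+q}\sum_t\Gamma_t-o(1)\ \le\ \sum_tX_tX_t^*\ \le\ G_0^{-1}+\frac1{1-q}\sum_t\Gamma_t+o(1),$$

*where the upper bound requires $q<1$.*

*Proof.* Take $s=1$ for the upper bound and $s=-1$ for the lower bound. Fix $q'>q$, with $q'<1$ if $s=1$. Put $\psi=(1-sq')^{-1}$ and $\Lambda=N^{\gamma/10}$.

*Construction.* Given a positive definite $G_{t-1}\le\Lambda I$, set

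$$G_t'=(G_{t-1}^{-1}+s\psi\Gamma_t)^{-1}=G_{t-1}-s\psi G_t'\Gamma_tG_t'+O(\Lambda^3/B^2).$$

For large $N$, this matrix is positive definite and has norm at most $2\Lambda$. If $\|X_t^*G_t'X_t\|>q'$, stop and put $G'_u=0$ for $u>t$. Otherwise define

$$G_t''=\big((G_t')^{-1}-sX_tX_t^*\big)^{-1}=G_t'+sG_t'X_t(I-sX_t^*G_t'X_t)^{-1}X_t^*G_t' .$$

For either sign, $G_t''$ is positive definite and $G_t''\le G_t'+s\psi G_t'X_tX_t^*G_t'$. Finally, cap its eigenvalues at $\Lambda$:

$$E_t=(G_t''-\Lambda I)_+,\qquad G_t=G_t''-E_t .$$

The matrix $G_t'$ depends only on $X_1,\dots,X_{t-1}$. Hence $\mathcal M_t=\sum_{u\le t}G_u'(X_uX_u^*-\Gamma_u)G_u'$ is a martingale. As long as the construction runs,

$$G_t+\sum_{u\le t}E_u\le G_0+s\psi\mathcal M_t+C\Lambda^3B^{-1}I.\tag{6}$$

*The construction does not stop.* Fix $b$, include $X_b$ in the initial $\sigma$-field, and consider $Y_u=X_b^*G_u'X_uX_u^*G_u'X_b$ for $u<b$. Since $G_u'$ is independent of $(X_b,X_u)$, (5) gives $\|Y_u\|\prec N^{-2\gamma}\Lambda^2$. The conditional means sum to a matrix of norm $\prec\Lambda^2$. By Lemma 1,

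$$\|X_b^*\mathcal M_{b-1}X_b\|\prec N^{-\gamma}\Lambda^2 .$$

If step $b$ is reached, (6) and $\|G_b'-G_{b-1}\|\le C\Lambda^2/B$ now give $X_b^*G_b'X_b\le(q+o(1))I$. A union bound shows that all steps are completed w.o.p.

*The cap costs little.* On this event,

$$\|G_u'X_uX_u^*G_u'\|\le\|G_u'\|\,\|X_u^*G_u'X_u\|\le2q'\Lambda .$$

Lemma 1, with $a=\Lambda$ and $b=\Lambda^2$, gives $\|\mathcal M_B\|\prec\Lambda^{3/2}$. By (6), $\|\sum_uE_u\|\prec\Lambda^{3/2}$ as well. For $x\ge\Lambda$ we have $\Lambda^{-1}-x^{-1}\le(x-\Lambda)/\Lambda^2$, so $G_t^{-1}\le(G_t'')^{-1}+\Lambda^{-2}E_t$. Summing over $t$,

$$0\le G_B^{-1}\le G_0^{-1}+s\psi\sum_t\Gamma_t-s\sum_tX_tX_t^*+\Lambda^{-2}\sum_tE_t .$$

The last term has norm $\prec\Lambda^{-1/2}$. Since $q'$ is arbitrarily close to $q$, the proposition follows. ∎

*Proof of Theorem 1.* Split the columns of $Z$ by cells. The even cells form an independent family, and so do the odd cells. For both, $\delta^2\le CN^{-1/p}$, so Lemma 3(a,b) provides the hypotheses of Proposition 1. Each block satisfies $\|X_t\|^2\le Cc_N+o(1)$. This follows from Lemma 3(a) when $d^p\le N^{1/2}$, and from Lemma 3(c) otherwise.

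Take $G_0=gI$. A small constant $g$ shows that $\|ZZ^*\|\le C$ w.o.p. If $c_N\to0$, we may take $q=0$ and any constant $g$, which gives $\|ZZ^*-\Gamma\|\le2/g+o(1)$. In that case $ZZ^*-\Gamma=o(1)$.

For $j<p$, Lemmas 3(a) and 1, applied to even and odd cells, show that the empirical moment matrix of order $2j$ of $(y_n)$ has error $\prec(d^j/N)^{1/2}$, which is $o(1)$. In particular, $\hat R^{-1/2}R^{1/2}=I+o(1)$. Apart from the one-block term, every term of (1) is a tensor product of such matrices, with rows and columns permuted. Moreover, replacing $v_n$ by $Fv_n$ multiplies (1) on the left by $F^{\otimes p}$ and on the right by its adjoint. Consequently

$$\hat C_N/p!=W+o(1).\tag{7}$$

This proves sufficiency.

Conversely, suppose that $c_N\to c>0$ along a subsequence, and let $\zeta$ be the first column of $Z$. Then $\|\zeta\|^2=c+o(1)$, and

$$\zeta^*(ZZ^*-\Gamma)\zeta\ge\|\zeta\|^4+\sum_{t\ge3}\zeta^*(X_tX_t^*-\Gamma_t)\zeta-o(1),$$

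where $t$ numbers the cells. The sum is $o(1)$ by Lemmas 3(b) and 1, applied to each parity. Thus $\|ZZ^*-\Gamma\|\ge c-o(1)$, and (7) excludes consistency. The statement without whitening follows from $s_0I\le R\le I$. ∎

We now compare this with the conjecture of [13]. It is printed there with the condition $M^{p/2}\log N/N\to0$ at order $2p$. The fourth-order results of that paper suggest that half the order was the intended exponent. Theorem 1 confirms the exponent $p$, removes the logarithm, and allows sources and temporal correlation.

## 4 Study of the case where $N$ is proportional to $d^p$.

We now assume (A1)-(A3) and $D/N\to c\in(0,\infty)$, which is equivalent to $c_N\to c$. Put

$$\varphi(w)=w+c+c/w .$$

For $z\notin[c-2\sqrt c,\,c+2\sqrt c]$, let $w(z)$ be the solution of $\varphi(w)=z$ with $|w|>\sqrt c$. Let $\mu_c$ be the MP law of ratio $c$ and mean one, translated by $-1$. Its Stieltjes transform is

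$$g(z)=\int\frac{d\mu_c(\lambda)}{\lambda-z}=-\frac1{w(z)+c}.$$

The sources enter through the deterministic matrices

$$P(w)=(w^2+cw)I-w\Theta-c\Delta,\qquad\mathcal G(w)=-wP(w)^{-1},$$

and the bounded real numbers

$$w_+=\min\{w\ge\sqrt c:P(w)\ge0\},\qquad w_-=\max\{w\le-\sqrt c:P(w)\ge0\}.$$

**Theorem 2.** *Assume (A1)-(A3) and $D/N\to c\in(0,\infty)$.*

*(i) The empirical eigenvalue distribution of $\hat C_N/p!$ on $\mathcal S$ converges almost surely to $\mu_c$.*

*(ii) For fixed $z$ with $\operatorname{Im}z>0$ and deterministic unit vectors $u,u'\in\mathcal S$,*

$$u^*(\hat C_N/p!-zI)^{-1}u'=u^*\mathcal G(w(z))u'+o(1).$$

*(iii) $\lambda_{\max}(\hat C_N/p!)=\varphi(w_+)+o(1)$ and $\lambda_{\min}(\hat C_N/p!)=\varphi(w_-)+o(1)$.*

Without sources, $\Theta=\Delta=0$. For $c\le1$, the extreme eigenvalues then converge to $c\pm2\sqrt c$. With sources, the fourth order takes a simple form.

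**Corollary 1.** *Under the assumptions of Theorem 2, let $p=2$ and $c<1$. Let $\theta_{\max},\theta_{\min}$ be the extreme eigenvalues of $C_N/2$. Then*

$$\lambda_{\max}(\hat C_N)=2\varphi\big(\max(\sqrt c,\theta_{\max})\big)+o(1),\qquad\lambda_{\min}(\hat C_N)=2\varphi\big(\min(-\sqrt c,\theta_{\min})\big)+o(1).$$

*Let $f$ be continuous and vanish near $[-\sqrt c,\sqrt c]$. Let $(\hat\lambda_i,\hat v_i)$ be the eigenpairs of $\hat C_N/2$ outside the support of $\mu_c$, and put $\hat\theta_i=w(\hat\lambda_i)$. For every deterministic unit vector $u\in\mathcal S$,*

$$\sum_if(\hat\theta_i)\,\frac{\hat\theta_i(\hat\theta_i+c)}{\hat\theta_i^2-c}\,|u^*\hat v_i|^2=u^*f(C_N/2)u+o(1).\tag{8}$$

By (7), it suffices to prove Theorem 2 for $W$. We begin with the one quadratic form whose concentration is needed.

**Lemma 4.** *Fix $w\notin\{0,-c\}$ such that $\|\mathcal G(w)\|\le C$, and put $g=-1/(w+c)$. Then $D^{-1}\operatorname{tr}\mathcal G(w)\to g$. If $|J|\le N^{1-\gamma}$, then $Z_J^*\mathcal G(w)Z_J=cgI+o(1)$.*

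*Proof.* With $A=\Theta+c\Delta/w$, we have $\mathcal G=(g^{-1}I+A)^{-1}=gI-g^2A+g^2A\mathcal GA$. Thus $\mathcal G-gI$ has the form (3). The first claim follows from $\|V\|_F^2\le d^{p-1}$.

By Lemma 3(c), the second claim reduces to $V^*Z_J=o(1)$. Apply Lemma 3(a) with $F=V^*$. The entries of $\Phi$ are $N^{-1}(\operatorname{tr}R_\tau)^{p-2}\sum_\alpha(a_\alpha^*R_\tau a_\alpha)^2$. It is therefore enough to prove

$$\sum_{\alpha,\tau}|a_\alpha^*R_\tau a_\alpha|^2\le Cd^{2-\gamma}.\tag{9}$$

Identify $h\in(\mathbb C^M)^L$ with a $\mathbb C^M$-valued trigonometric polynomial, and write $|h|_4$ for its $L^4$ norm. Then $|h|_4\le L^{1/4}\|h\|$. Put $h_\alpha=R^{1/2}a_\alpha$. Parseval's identity and $S\le I$ give

$$\sum_\tau|a_\alpha^*R_\tau a_\alpha|^2\le|R^{-1}h_\alpha|_4^4 .$$

Up to a phase, $h_\alpha$ is a partial Fourier sum of a column of $H(\omega)$, over $L$ consecutive frequencies. Its supremum is thus at most $C\log(2L)$, so $|h_\alpha|_4^4\le C\log^2(2L)\|h_\alpha\|^2$.

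The matrix $R$ acts as multiplication by $S$ followed by a partial Fourier sum. By M. Riesz's theorem, partial sums are uniformly bounded on $L^4$, also for Hilbert-valued functions. Hence $|Rh|_4\le C|h|_4$. The identity $R^{-1}=\sum_{i<k}(I-R)^i+(I-R)^kR^{-1}$ then yields

$$|R^{-1}h_\alpha|_4\le C^k|h_\alpha|_4+C(1-s_0)^kL^{1/4}\|h_\alpha\|.$$

We have $\|h_\alpha\|\le1$, $\sum_\alpha\|h_\alpha\|^2\le d$ and $L\le d$. Choosing $k=\lceil\epsilon\log d\rceil$ with a small constant $\epsilon$ proves (9). ∎

We use two decompositions of the sample. Put $B=\lceil(N/m)^{1/2}\rceil$, and *mark* the cells whose number is a multiple of $2B$.

- The runs of unmarked cells give independent blocks of columns, called the *long blocks*.
- For $1\le t\le B+1$, let $X_t$ collect the columns whose cell number is at distance $B+1-t$ from $2B\mathbb Z$. Then $X_t$ and $X_{t'}$ involve disjoint innovations when $|t-t'|\ge2$. The block $X_{B+1}$ consists of the marked cells.

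Every block has $O(N/B)$ columns, and $B\ge N^{1/4}/C$. So Lemmas 3 and 4 apply with $\delta\le N^{-\gamma}$, and all blocks have norm at most $C$ w.o.p. Put $W^\circ=W-X_{B+1}X_{B+1}^*$.

**Proposition 2.** *For fixed $z$ with $\operatorname{Im}z>0$, assertion (ii) holds for $W$, and*

$$X_{B+1}^*(W^\circ-zI)^{-1}X_{B+1}=cg(z)I+o(1).\tag{10}$$

*Proof.* By Montel's theorem, for locally uniformly bounded analytic functions, sufficient smallness at suitable finitely many points of an open subset forces smallness on any prescribed compact set. We may therefore assume that $\eta=\operatorname{Im}z$ is a large constant. The constants $C$ below do not depend on $\eta$.

Put $w=w(z)$, $q=cg(z)$, $\psi=(1+q)^{-1}=1+c/w$ and $\Gamma_t=\mathbb EX_tX_t^*$. Define

$$G_t=\Big(\Theta-\Gamma+\sum_{s\le t}X_sX_s^*+\psi\sum_{s>t}\Gamma_s-zI\Big)^{-1},\qquad G_{-1}=G_0 .$$

Then $G_0=\mathcal G(w)$ and $G_{B+1}=(W-zI)^{-1}$. Since $\operatorname{Im}\psi<0$, we have $\|G_t\|\le1/\eta$. The resolvent identity reads

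$$G_t-G_{t-1}=-G_{t-1}X_tX_t^*G_t+\psi G_{t-1}\Gamma_tG_t.\tag{11}$$

Set

$$e=\max_{0\le t<\min(j,j')}\big\|X_j^*G_tX_{j'}-q1_{j=j'}I\big\|,$$

so that $e\le C/\eta$ w.o.p. Let $(U,U')$ be either $(u,u')$, with $T=B+1$, or $(X_j,X_{j'})$, with $T\le\min(j,j')-2$. We claim that

$$\|U^*(G_T-G_0)U'\|\le Ce/\eta^2+o(1).\tag{12}$$

For $1\le t\le T$, define

$$a_t=U^*G_{t-1}X_t,\quad b_t=X_t^*G_tU',\quad\tilde a_t=U^*G_{t-2}X_t,\quad\tilde b_t=X_t^*G_{t-2}U',$$

and $a_0=b_0=0$. Let $\mathbf a,\tilde{\mathbf a}$ be the corresponding block rows, and $\mathbf b,\tilde{\mathbf b}$ the block columns.

The objects $G_{t-2}$, $X_t$ and $(U,U')$ are independent, so Lemma 3 gives $\|\tilde a_t\|+\|\tilde b_t\|\prec\delta$. Put $F_t=[G_{t-2}^*U,\ G_{t-2}U']$. Apply Lemma 1 to $F_t^*X_tX_t^*F_t$, separately for even and odd $t$, with $(U,U')$ in the initial $\sigma$-field. The blocks of the resulting estimate give

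$$\|\tilde{\mathbf a}\|+\|\tilde{\mathbf b}\|\le C/\eta+o(1),\qquad\tilde{\mathbf a}\tilde{\mathbf b}=\sum_{t\le T}U^*G_{t-2}\Gamma_tG_{t-2}U'+o(1).\tag{13}$$

By (11),

$$(I+X_t^*G_{t-1}X_t)X_t^*G_t=X_t^*G_{t-1}+O(1/B).$$

In particular, $X_{t-1}^*G_{t-1}X_t=O(e+1/B)$. Using (11) again at step $t-1$, we obtain

$$a_t=\tilde a_t+a_{t-1}O(e)+O(1/B),\qquad b_t=\psi\tilde b_t+O(e)b_t+O(e)b_{t-1}+O(1/B),$$

where $O(e)$ denotes a matrix of norm at most $Ce$. For large $\eta$, these relations imply

$$\max_t(\|a_t\|+\|b_t\|)=o(1),\qquad\|\mathbf a-\tilde{\mathbf a}\|+\|\mathbf b-\psi\tilde{\mathbf b}\|\le Ce/\eta+o(1).\tag{14}$$

Here the $O(1/B)$ terms contribute $O(B^{-1/2})$ to the block norms. Summing (11) gives

$$U^*(G_T-G_0)U'=-\mathbf a\mathbf b+\psi\sum_{t\le T}U^*G_{t-1}\Gamma_tG_tU' .$$

By (11) and the first part of (14), both resolvents in the sum may be replaced by $G_{t-2}$, at total cost $o(1)$. Then (13) and (14) prove (12).

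The definition of $e$ involves one further step, $t=\min(j,j')-1$. There $\|X_j^*G_{t-1}X_t\|\le e$, so by (11) this step changes $X_j^*GX_{j'}$ by at most $Ce/\eta+O(1/B)$. Lemma 4, applied to the union of the two blocks, controls $t=0$. Altogether $e\le Ce/\eta+o(1)$, hence $e=o(1)$.

Now (12) gives (ii). Since $G_B=(W^\circ-zI)^{-1}+O(1/B)$, the bound on $e$ gives (10). ∎

*Proof of Theorem 2.* Assertion (ii) is proved. Averaging it over an orthonormal basis and using Lemma 4 gives convergence of the Stieltjes transforms, hence (i).

For (iii), it suffices to consider subsequences along which the deterministic numbers $w_\pm$ converge, to $w_\pm^\infty$ say. For $w,w'$ of the same sign with $|w|>|w'|\ge\sqrt c$,

$$\frac{P(w)}{|w|}-\frac{P(w')}{|w'|}=|w-w'|\Big(I+\frac{c\Delta}{ww'}\Big)\ge|w-w'|\Big(1-\frac c{ww'}\Big)I,\tag{15}$$

because $\Delta\ge-I$. Thus $P(w)$ is uniformly positive definite for each fixed $w>w_+^\infty$ or $w<w_-^\infty$.

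*Lower bound on $\lambda_{\min}$.* Taking the normalized trace in $P(w_-)\ge0$ and using (3) shows that $w_-^\infty\le-c$. Fix $w<w_-^\infty$. Apply Proposition 1 to the long blocks, with $G_0=\mathcal G(w)$. By Lemma 4, we may take $q=-c/(w+c)$. The expectations of the long blocks sum to $\Gamma+O(1/B)$. Therefore

$$W\ge W^\circ\ge\Theta-\Gamma-\mathcal G(w)^{-1}+(1+c/w)\Gamma-o(1)=(\varphi(w)-o(1))I .$$

*Upper bound on $\lambda_{\max}$.* Fix $w>w_+^\infty$. Apply Proposition 1 to the long blocks, with $G_0=-\mathcal G(w)$ and $q=c/(w+c)<1$. The same computation gives $W^\circ\le(\varphi(w)+o(1))I$.

The marked cells are not negligible in norm and must be restored. Fix $x>\varphi(w)$ and $x_0\in(\varphi(w),x)$. Both sides of (10) are, w.o.p., analytic and locally uniformly bounded on $\mathbb C\setminus(-\infty,x_0]$. By Montel's theorem, (10) extends to $z=x$:

$$X_{B+1}^*(xI-W^\circ)^{-1}X_{B+1}=\frac c{w(x)+c}\,I+o(1).$$

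This matrix has norm less than one w.o.p. Hence $xI-W^\circ-X_{B+1}X_{B+1}^*$ is positive definite, that is, $\lambda_{\max}(W)<x$.

*Both bounds are attained.* If $w_+^\infty=\sqrt c$, then $\varphi(w_+^\infty)$ is an endpoint of the support of $\mu_c$, and (i) concludes. The same holds if $w_-^\infty=-\sqrt c$, which forces $c\le1$.

Otherwise, for the sign considered, $P(w_\pm)$ has a unit null vector $u$ for large $N$. Put $w=w_\pm^\infty\pm t$ with $t>0$ small. By (15), $u^*P(w)u\le Ct$ for large $N$. Positivity and Jensen's inequality give $|u^*\mathcal G(w)u|\ge1/(Ct)$. For $\eta>0$ small enough, depending on $t$ but not on $N$, assertion (ii) therefore gives

$$\big|u^*(W-(\varphi(w)+i\eta)I)^{-1}u\big|\ge\frac1{2Ct}\qquad\text{w.o.p.}$$

So $W$ has an eigenvalue within $2Ct$ of $\varphi(w)$. Letting $t\to0$ completes the proof. ∎

*Proof of Corollary 1.* For $p=2$ we have $\Delta=\Theta$, so $P(w)=(w+c)(wI-\Theta)$. This identifies $w_\pm$.

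By (ii), the spectral measure of $\hat C_N/2$ at $u$ is asymptotic to a mixture, over the spectral measure of $\Theta$ at $u$, of the laws with Stieltjes transforms

$$-\frac{w(z)}{(w(z)+c)(w(z)-\theta)} .$$

Outside the support of $\mu_c$, such a law has no mass if $|\theta|\le\sqrt c$. If $|\theta|>\sqrt c$, it has there a single atom, at $\varphi(\theta)$, of mass

$$\frac{\theta\,\varphi'(\theta)}{\theta+c}=\frac{\theta^2-c}{\theta(\theta+c)} .$$

All supports are bounded w.o.p. Integrating the continuous function of $\hat\lambda$ that appears in (8) proves the claim. ∎

We now comment on these results. The formulas of Corollary 1 are those of spiked Wishart matrices [5, 20]. The new point is that they hold for overlapping windows of a convolutive mixture. Formula (8) is a fourth-order counterpart of the corrected subspace estimators studied in [25]. In particular, it consistently estimates quadratic forms of the projector on any isolated group of eigenvalues of $C_N$ lying beyond the threshold.

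Three examples illustrate the thresholds. In the first two, $p=2$ and $c<1$.

1. Take $L=1$, $Q=0$ and one source, with kurtosis $\kappa$ and mixing vector $a$. Its eigenvalue is $\theta=\kappa(a^*R^{-1}a)^2/2$. It produces an outlier exactly when $\kappa^2(a^*R^{-1}a)^4N/M^2$ is asymptotically larger than $2$.

2. Take $M=1$ and one noiseless source, sent through an unknown channel satisfying (A2) with $Q=o(L)$. The nonzero eigenvalues of $C_N$ are those of $\kappa\,\Pi\circ\Pi$, where $\Pi=T_1^*T_1$ is a projector of rank $L$ in dimension $L+Q$. Since $(L/(L+Q))^2\le\|\Pi\circ\Pi\|\le1$, the threshold is $\kappa^2N/L^2=2$, whatever the channel.

3. At order six, an outlier need not reflect a nonzero sixth-order cumulant. Take $L=1$, $Q=0$ and $H_0=I$, with one source of kurtosis $\kappa>0$ and zero sixth-order cumulant. Then $\Theta=0$, while $\lambda_{\max}(\Delta)=3\kappa/2$. By Theorem 2, $\hat C_N$ has an outlier as soon as $3\kappa/2>1+\sqrt c$, although $C_N=0$.

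## 5 Concluding remarks.

For the circular moving averages considered here, the estimation of the cumulants matrix of order $2p\ge4$ is governed by $(ML)^p/N$, whether the dimension comes from sensors or from lags. Under (A3), we have determined the bulk, the two extreme eigenvalues and the resolvent in the critical regime, in the presence of sources.

Some cases remain outside these results. Theorem 1 does not treat unbounded $d^p/N$. Theorem 2 does not cover temporally correlated observations whose memory is comparable to the window or longer. There the off-diagonal terms of (4) need not be negligible, and we expect a different limit law. Real-valued signals, infinite memory and the fluctuations of the outliers are not addressed.
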